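\documentclass[11pt,oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,palatino}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title{Tails Limit What Response Time Reveals\\ about Heterogeneous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Echenique, Fallah, Huang, and Jordan showed that response times reveal the average preference of anonymous, heterogeneous labelers. In their drift-diffusion model, labelers share an unknown boundary $b$, and the drift $V$ is assumed to satisfy at least $\E\cosh(bV)<\infty$. We determine how far this result can be extended. Without a tail condition, \emph{every} population produces exactly the same choices and response times as a population with boundary $\sqrt N\,b$, for every integer $N$, and the two can have opposite average preferences. The exponent $b$ in the moment condition is the exact threshold for identification. At the threshold, logarithmic convergence is unavoidable: under a bound on $\E[(1+|V|)^p\cosh(bV)]$, the minimax error for both the boundary and the average drift is of order $(\log n)^{-(p+2)}$. Finally, in the linear preference model, a finite design identifies the average preference under a first moment alone if and only if one of its comparisons is a strictly shrunken copy of another. In particular, comparing all pairs of a finite set of alternatives can leave their utilitarian ranking completely undetermined.
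\end{abstract}

\section{Introduction}

Preference data for aligning language models come from many anonymous labelers who disagree with one another. Their choices alone do not determine their average utility \citep{siththaranjan2024,golz2025}. Response times supply information about intensity, since strong preferences tend to be expressed quickly.

\citet{efhj2026} turned this observation into a consistent estimator. Each labeler follows a drift-diffusion model (DDM) with a personal drift $V$ and a common unknown boundary $b$. The estimator recovers $b$ from the fastest responses, and then recovers $\mu=\E[V]$ by weighting each choice. Their main theorems assume bounded drifts. Their Appendix B.3 proves boundary consistency under $\E\cosh(bV)<\infty$, and a bias expansion under $\E[(1+V^4)\cosh(bV)]<\infty$. That bias decays only as a power of $1/\log n$.

These conditions tie the tail of the preference distribution to the unknown parameter. For example, a Laplace density proportional to $e^{-a|v|}$ satisfies them only when $a>b$. Could a better method remove the tail condition, or converge polynomially under it? We show that neither is possible. Our contributions are as follows.

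\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=1pt]
\item \textbf{Indistinguishable populations.} Every population has an explicit \emph{twin}, with the same law of choice and response time, at each boundary $\sqrt N\,b$. For bounded or Gaussian drifts there are no other twins. Twins can reverse the sign of $\mu$, and the sharp margin that prevents this is twice Catalan's constant.
\item \textbf{The exact tail threshold.} Under $\E e^{\alpha b|V|}<\infty$ with $\alpha\le1$, two boundaries $b<c$ can be confused if and only if $b^2/c^2>\alpha(2-\alpha)$. Thus every $\alpha<1$ fails. Even when $|V|\le M$, learning the sign of $\mu$ requires a number of labelers exponential in $M$.
\item \textbf{Optimal rates.} Under a bound on $\E[(1+|V|)^p\cosh(bV)]$, the minimax rate is $(\log n)^{-(p+2)}$. For the two conditions above, this gives $(\log n)^{-2}$ and $(\log n)^{-6}$.
\item \textbf{A dichotomy for linear preferences.} We characterize the finite comparison designs that identify the average preference vector without a tail condition. Under every other finite design, twins can have average preferences in any two prescribed directions.
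\end{itemize}

In all our examples the DDM is correctly specified and the boundary is common to all labelers. The examples do not contradict the theorems of \citet{efhj2026}. They show which parts of those theorems no estimator can improve.

\subsection{Related Work}

\paragraph{Response-time-based preference learning.}
\citet{li2024}, \citet{sawarni2025}, and \citet{efj2025} use response times to estimate a single preference. The closest work is \citet{efhj2026}, from which we take the model, the unbiased weight, and the plug-in construction. That paper gives sufficient conditions for consistency. We know of no earlier necessary tail condition or minimax lower bound for its model.

\paragraph{Mimicry among sequential sampling models.}
\citet{jones2014} show that unrestricted drift distributions make diffusion models unfalsifiable, in a limit where the diffusion noise becomes negligible. \citet{khodadadi2015} obtain mimicry by race models with time-varying boundaries. Our twins agree exactly, at unit noise and with constant boundaries. Identification in mixtures of one-sided hitting times is studied by \citet{abbring2012} and \citet{alvarez2024}.

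\paragraph{Semiparametric mixtures.}
Tail conditions play a similar role in mixed proportional hazard models \citep{elbers1982,ridder1990}. For Weibull mixtures, \citet{ishwaran1996} found the optimal rates under moment conditions, which is the closest precedent for our program. Logarithmic rates also arise for an unknown noise level in deconvolution \citep{butucea2005}. Our lower bound hides a parameter change in a compound Poisson factor, as \citet{jacod2014} do for volatility. \citet{le2026} derive non-identifiability of mixing measures from differential equations satisfied by the kernel. Our mechanism instead uses the product formula for the exit-time density, whose links to theta and zeta functions are classical \citep{biane2001}.

\section{Preliminaries}

\paragraph{Drift-diffusion model.}
A labeler with drift $v$ runs a Brownian motion with that drift from $0$ until it hits $\pm b$. We observe the side $Z\in\{\pm1\}$ and the time $T$. We use the following standard facts \citep[Appendices A.1, A.2, and A.4]{efhj2026}. The joint density is $\frac12f_b(t)e^{bzv-v^2t/2}$, where $f_b$ is the exit-time density at zero drift. Hence $Z$ and $T$ are independent, with
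\begin{equation}\label{eq:basic}
\E_{b,v}[Z]=\tanh(bv),\qquad \E_{b,v}[e^{-\lambda T}]=\frac{\cosh(bv)}{\cosh(b\sqrt{v^2+2\lambda})}.
\end{equation}
Jacobi's identity \citep[Theorem 357]{hardy2008} states that
\[
J(q):=\prod_{j\ge1}(1-q^j)^3=\sum_{k\ge0}(-1)^k(2k+1)q^{k(k+1)/2},\qquad |q|<1.
\]
With this notation, the two usual series for $f_b$ become
\begin{equation}\label{eq:f}
f_b(t)=\frac{\pi}{2b^2}\,e^{-\pi^2t/(8b^2)}J\bigl(e^{-\pi^2t/b^2}\bigr)
=\sqrt{\frac2\pi}\,\frac{b}{t^{3/2}}\,e^{-b^2/(2t)}J\bigl(e^{-4b^2/t}\bigr).
\end{equation}
We also use $\log J(q)=-3\sum_{j\ge1}\sigma(j)q^j$, where $\sigma(j):=\sum_{d\mid j}1/d\ge1$.

\paragraph{Populations and twins.}
A \emph{population} is a pair $(b,F)$. Each observation comes from a fresh labeler with drift $V\sim F$. The response time then has density $f_b\,m$, where
\[
m(t):=\E\bigl[\cosh(bV)e^{-V^2t/2}\bigr].
\]
The function $m$ is holomorphic on $\re t>0$. It is the Laplace transform $\cL\nu(t):=\int e^{-st}\nu(ds)$ of the image $\nu$ of $\cosh(bv)F(dv)$ under $s=v^2/2$. Two populations $(b,F)$ and $(c,\wt F)$ are \emph{twins} if they induce the same law of $(Z,T)$. Tildes mark quantities of the second population. The letter $C$ denotes a finite constant that may change between occurrences.

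\paragraph{The unbiased weight.}
\citet[Theorem 1 and its proof]{efhj2026} construct a weight $w_b$ such that
\begin{equation}\label{eq:unbiased}
\E_{b,v}[w_b(T)]=v\coth(bv),\qquad \E_{b,v}[Zw_b(T)]=v.
\end{equation}
Their two series for it can be written as $w_b(t)=(b/t)\,h(t/b^2)$, where, for $y=e^{-4/\tau}$ and $x=e^{-\pi^2\tau/2}$,
\begin{equation}\label{eq:h}
h(\tau)=\frac{\sum_{k\ge0}\bigl((2k+1)^2-\tau\bigr)y^{k(k+1)/2}}{J(y)}
=2\pi\tau e^{-3\pi^2\tau/8}\,\frac{\sum_{k\ge1}(-1)^{k+1}k^2x^{k^2-1}}{J(x^2)}.
\end{equation}

\paragraph{Roadmap.}
Sections~\ref{sec:id} and~\ref{sec:rates} study identification and rates for one fixed pair of alternatives. Section~\ref{sec:linear} treats linear preferences. Full proofs are in Appendix~\ref{app:proofs}.

\section{Identifying the Common Boundary and the Average Drift}\label{sec:id}

\subsection{Every population has twins}

For an integer $N\ge2$, put $c=\sqrt N\,b$ and define nonnegative integers $p_N(k)$ by
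\[
\sum_{k\ge0}p_N(k)q^k=\prod_{j\ge1,\ N\nmid j}(1-q^j)^{-3}.
\]
Let $\cK_N$ be the Markov kernel that replaces a drift $v$ by a random drift $\wt V$ as follows. Draw $k\ge0$ with probability
\begin{equation}\label{eq:kernel}
Np_N(k)\frac{\cosh(bv)}{\cosh(cu_k)},\qquad\text{where}\quad u_k:=\sqrt{v^2+\frac{\pi^2(8k+N-1)}{4c^2}},
\end{equation}
and set $\wt V=\pm u_k$ with probability $\frac12\bigl(1\pm\tanh(bv)/\tanh(cu_k)\bigr)$.

\begin{theorem}[Twins]\label{thm:twins}
The numbers in \eqref{eq:kernel} sum to one. For every population $(b,F)$ and every integer $N\ge2$, the population $(\sqrt N\,b,\cK_NF)$ is a twin of $(b,F)$. If $\E e^{\varepsilon V^2}<\infty$ for some $\varepsilon>0$, then $(b,F)$ has no twins other than these and itself.
\end{theorem}
\noindent\textit{Proof sketch:}
When $c^2/b^2$ is an integer, every factor in the product for $f_b$ also occurs in the product for $f_c$. The ratio $f_b/f_c$ is then a positive combination of exponentials, and can be absorbed into the drift distribution. Otherwise the ratio grows too quickly near a point of the imaginary axis. See Appendix~\ref{app:twins}.\qed

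\medskip
For example, take $V\equiv0$ and $N=2$. Every drift of the twin satisfies $c|\wt V|\ge\pi/2$. A completely indifferent population therefore looks exactly like a polarized one, in which every labeler picks their favorite alternative with probability above $0.95$.

\subsection{Twins can reverse the average preference}

A change of boundary would matter little if it only rescaled utility. The next result bounds the departure from rescaling, and shows that it can change the decision. Write $\mu_\pm:=\E[\max(\pm V,0)]$, and let
\[
\gamma_\star:=\int_0^\infty\frac{y\,dy}{\cosh y}=1.8319\ldots
\]
be twice Catalan's constant.

\begin{theorem}[The sharp margin against reversal]\label{thm:margin}
Let $(b,F)$ and $(c,\wt F)$ be twins with $b<c$ and $\E|V|<\infty$. Then $\E|\wt V|<\infty$ and
\[
\mu_+-\gamma_\star\mu_-\;\le\;\frac bc\,\wt\mu\;\le\;\gamma_\star\mu_+-\mu_-.
\]
Conversely, for every $\gamma\in(1,\gamma_\star)$ there is a two-point distribution $F$ with $\mu_+=\gamma\mu_->0$ such that $\cK_NF$ has negative mean for all large $N$.
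\end{theorem}
\noindent\textit{Proof sketch:}
We evaluate $\wt\mu=\E[Zw_c(T)]$ under the first population. The normalized weight $w_c(t)/c$ increases to $1/t$ as $c$ grows. Relative to its drift, the weight $1/t$ counts a nearly indifferent labeler $\gamma_\star$ times as heavily as a very decided one. See Appendix~\ref{app:margin}.\qed

\subsection{The exact tail threshold}

\begin{theorem}[Threshold for identification]\label{thm:threshold}
Let $0<b<c$ and $0<\alpha\le1$. There exist twins $(b,F)$ and $(c,\wt F)$ with $\E e^{\alpha b|V|}<\infty$ and $\E e^{\alpha c|\wt V|}<\infty$ if and only if
\begin{equation}\label{eq:threshold}
b^2/c^2>\alpha(2-\alpha).
\end{equation}
When \eqref{eq:threshold} holds, the twins can be chosen with $\mu=-\wt\mu>0$.
\end{theorem}
\noindent\textit{Proof sketch:}
For twins, $\wt m(t)$ grows at least as fast as $e^{(c^2-b^2)/(2t)}$ as $t\downarrow0$. The tail condition limits its growth to $e^{(1-\alpha)^2c^2/(2t)}$, which gives necessity. For sufficiency, we construct a density that contains the product $f_bf_c$ and becomes a Laplace transform when divided by either factor. See Appendix~\ref{app:threshold}.\qed

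\medskip
The case $\alpha=1$ is the condition $\E\cosh(bV)<\infty$. For any $\alpha<1$, inequality \eqref{eq:threshold} holds whenever $c$ is close to $b$. Even knowing the boundary to within one percent then leaves the sign of $\mu$ unidentified. Truncating the twins gives a lower bound for bounded drifts.

\begin{corollary}[Bounded drifts]\label{cor:bounded}
Fix $0<b_0<b_1$ and $\alpha\in(0,1)$. There are constants $\Delta,C>0$ such that the following holds for all large $M$. Any test that finds the sign of $\mu$ with probability at least $2/3$, for all populations with $b\in[b_0,b_1]$, $|V|\le M$, and $|\mu|\ge\Delta$, needs at least $C^{-1}e^{\alpha b_0M}$ observations. If $b$ is known, $CM^2$ observations suffice.
\end{corollary}

\section{Optimal Rates at the Threshold}\label{sec:rates}

Fix $0<b_0<b_1$ and $K>1$. Let $\Psi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\Psi(0)=1$ and $\Psi(u+v)\le\Psi(u)\Psi(v)$. Define
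\[
\cP(\Psi,K):=\bigl\{(b,F):\ b\in[b_0,b_1],\ \E[\Psi(|V|)\cosh(bV)]\le K\bigr\}.
\]
Let $\mathcal R_n$ denote either $\inf_{\widehat b}\sup_{\cP(\Psi,K)}\E|\widehat b-b|$ or $\inf_{\widehat\mu}\sup_{\cP(\Psi,K)}\E|\widehat\mu-\mu|$, where the infima range over all estimators based on $n$ observations.

\begin{theorem}[Minimax rates]\label{thm:rates}
There are $a_0,A_0>0$ depending only on $(b_0,b_1)$, and $C$ depending also on $(\Psi,K)$, such that for all large $n$,
\[
\frac{C^{-1}}{(\log n)^2\,\Psi(A_0\log n)}\;\le\;\mathcal R_n\;\le\;\frac{C}{(\log n)^2\,\Psi(a_0\log n)}+Cn^{-a_0}.
\]
In particular, if $\Psi(u)=(1+u)^p$ with $p\ge0$, then $\mathcal R_n\asymp(\log n)^{-(p+2)}$.
\end{theorem}
\noindent\textit{Proof sketch:}
With high probability the sample contains no response faster than $1/L$, where $L\asymp\log n$. On $t\ge1/L$, we approximate the effect of a boundary change $\delta$ by a signed measure of total variation $O(\delta L^2)$, placed on drifts of size $O(L)$. Exponentiating its positive and negative parts gives two populations in the class, as long as $\delta L^2\Psi(\sqrt2L)$ is small. Conversely, Laplace inversion shows that any population hiding this change must put $\nu$-mass of order $\delta L^2$ on drifts of order at least $L$. A minimum-distance estimator therefore attains the upper bound. See Appendix~\ref{app:rates}.\qed

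\paragraph{Comparison with Richardson extrapolation.}
Since $(1+u)^4/8\le1+u^4\le(1+u)^4$, the optimal rate under $\E[(1+V^4)\cosh(bV)]\le K$ is $(\log n)^{-6}$. Unless $V\equiv0$, the Richardson estimator of \citet{efhj2026} has population bias of exact order $1/\lambda_n$, with tuning parameter $\lambda_n=o((\log n)^2)$. Its power of $\log n$ can thus be tripled, and no further improvement is possible on this class. Just above the threshold, with $\Psi(u)=e^{\eta u}$ and $0<\eta\le1$, Theorem~\ref{thm:rates} gives the polynomial rate $n^{-\Theta(\eta)}$.

\section{A Dichotomy for Heterogeneous Linear Preferences}\label{sec:linear}

Now each labeler has a preference vector $\theta\sim G$ in $\R^d$, sees an independent observed context $\psi$, and has drift $\psi^\top\theta$. The target is $\theta^\star=\E[\theta]$. A \emph{finite design} is a set of contexts $\psi_1,\dots,\psi_I$ that span $\R^d$, each shown with positive probability. Twins must now agree at every context. When $I>d$, this does not follow from Theorem~\ref{thm:twins}, because the $I$ drift distributions must be projections of a single law.

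\begin{theorem}[Which designs identify the average preference]\label{thm:linear}
Fix a finite design.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=1pt]
\item If $\psi_j=\lambda\psi_k$ for some $j,k$ and some $|\lambda|<1$, then $b$ and $\theta^\star$ are identified among all populations with $\E\|\theta\|<\infty$.
\item Otherwise, for every $b>0$, $q\in[1,2)$, and $\theta_0,\theta_1\in\R^d$, there are twins $(b,G)$ and $(\sqrt2\,b,\wt G)$ with finite $q$-th moments whose means are $\varepsilon\theta_0$ and $\varepsilon\theta_1$, for some $\varepsilon>0$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof sketch:}
In (i), the decay rates of the slow responses at the two contexts determine $b$. In (ii), we build $G$ and $\wt G$ in stages. On widely spread distributions, $\cK_2$ acts almost as multiplication by $\sqrt2$, which respects all linear relations among contexts. A mismatch at $\psi_j$ can therefore be repaired by adding mass far out along a direction orthogonal to $\psi_j$. The remaining mismatch contracts geometrically. See Appendix~\ref{app:linear}.\qed

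\subsection{Consequences for the utilitarian aggregator}

Consider finitely many alternatives with arbitrary utilities, normalized to sum to zero for each labeler, and suppose all pairs are compared. All contexts have the same length, so case (ii) applies. Any two strict rankings are therefore the utilitarian rankings of a pair of twins.

Taking $\theta_1=-\theta_0\neq0$ gives twins with opposite average utilities. Any algorithm has the same output distribution under both. Under one of them, it does no better than a uniformly random alternative. The distortion-one guarantee of \citet[Section 4.1]{efhj2026} thus has no counterpart over all populations with a finite mean.

\section{Conclusion}

When the boundary is unknown, what response times reveal depends on the tail of the preference distribution. For a fixed comparison, identification fails below the exponent $b$, the optimal rate is logarithmic at that exponent, and it is polynomial above it. Showing one comparison at two strengths restores identification without a tail condition.

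\paragraph{Limitations and future work.}
A twin with the larger boundary contains no nearly indifferent labelers. Assuming that $0$ lies in the support of $F$ therefore restores identification, by \eqref{eq:slow} below. It does not affect Corollary~\ref{cor:bounded} or Theorem~\ref{thm:rates}, since an arbitrarily small atom at $0$ can be added to their examples. For exponential $\Psi$, we determine the polynomial exponent only up to a constant factor. We also leave open the exact tail threshold for designs with more contexts than dimensions.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Three auxiliary lemmas}

\begin{lemma}[Comparing weights]\label{lem:weights}
For $0<b<c$ and $t>0$,
\[
0<\frac{w_b(t)}b\le\frac{w_c(t)}c\le\frac1t,\qquad |w_c(t)-w_b(t)|\le\frac{C(c-b)}t,
\]
where $C$ is absolute. Moreover, $w_c(t)/c\uparrow1/t$ as $c\to\infty$, and $w_b$ and $w_c$ are not proportional.
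\end{lemma}
\begin{proof}
We first show that $h$ is decreasing. For $\tau\le1/2$, write the first formula in \eqref{eq:h} as $h=(A(y)-\tau B(y))/J(y)$, where $A=1+9y+25y^3+\cdots$ and $B=1+y+y^3+\cdots$. Since $y\le e^{-8}$, we have $A\le1.004$, $A'\le9.01$, $J\ge0.998$, and $|J'|\le3$. Hence $(A/J)'\le13$. The function $B/J$ is increasing and at least one, so
\[
h'(\tau)=-\frac BJ+\frac{4y}{\tau^2}\Bigl[(A/J)'-\tau(B/J)'\Bigr]\le-1+13\cdot16e^{-8}<0.
\]
For $\tau\ge1/2$ we have $x\le0.085$. The alternating series in the second formula is positive, and $J(x^2)$ increases with $\tau$. Therefore
\[
(\log h)'(\tau)\le2-\frac{3\pi^2}8+\frac{\pi^2}2\cdot\frac{12x^3}{1-4x^3}<0.
\]
Thus $h$ decreases from $h(0+)=1$ to $0$, which gives the first chain and the limit. The same formulas show that $\tau h'(\tau)$ is bounded. The Lipschitz bound follows from $\partial_bw_b(t)=(h(\tau)-2\tau h'(\tau))/t$ at $\tau=t/b^2$. Finally, $w_b(t)\sim(2\pi/b)e^{-3\pi^2t/(8b^2)}$ as $t\to\infty$, so distinct weights are not proportional.
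\end{proof}

By positivity and \eqref{eq:unbiased}, every population satisfies $\E|V|\le\E w_b(T)\le\E|V|+1/b$. When these quantities are finite, $\mu=\E[Zw_b(T)]$.

\begin{lemma}[Building a population]\label{lem:build}
Let $\nu$ be a nonnegative measure on $[s_0,\infty)$, with $s_0>0$, such that $g=f_b\,\cL\nu$ is a probability density. Let $|r|\le\tanh(b\sqrt{2s_0})$. Draw $s$ from $\nu(ds)/\cosh(b\sqrt{2s})$, and set $V=\pm\sqrt{2s}$ with probability $\frac12(1\pm r/\tanh(b\sqrt{2s}))$. At boundary $b$, this population has joint density $\frac12(1+rz)g(t)$.
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $\int f_b(t)e^{-st}dt=1/\cosh(b\sqrt{2s})$, so the law of $s$ has total mass one. Given $s$, the time $T$ has density $\cosh(b\sqrt{2s})e^{-st}f_b(t)$ and is independent of $(V,Z)$. Also $\E[Z\mid s]=r$. Integrating over $s$ gives the claim.
\end{proof}

\begin{lemma}[Fast responses and tails]\label{lem:tails}
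Let $(b,F)$ be a population.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=1pt]
\item If $\E e^{\alpha b|V|}<\infty$ with $0<\alpha<1$, then $m(t)=o\bigl(e^{(1-\alpha)^2b^2/(2t)}\bigr)$ as $t\downarrow0$.
\item If $m(t)\le Ae^{\gamma^2/(2t)}$ for all $t>0$, with $0<\gamma<b$, then $\Prob(|V|\ge u)\le C_{b,\gamma}Ae^{-(b-\gamma)u}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), completing the square gives
\[
m(t)e^{-(1-\alpha)^2b^2/(2t)}\le\E\Bigl[e^{\alpha b|V|}e^{-(t|V|-(1-\alpha)b)^2/(2t)}\Bigr],
\]
which tends to zero by dominated convergence. For (b), we have
$m(t)\ge\frac12e^{bu-(u+1)^2t/2}\,\Prob(u\le|V|\le u+1)$.
Taking $t=\gamma/(u+1)$ bounds this probability by $2Ae^{\gamma}e^{-(b-\gamma)u}$. Sum over $u,u+1,\dots$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twins}}\label{app:twins}

\paragraph{Step 1: Construction.}
Let $c=\sqrt N\,b$ and $q=e^{-\pi^2t/c^2}$. By \eqref{eq:f},
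\[
\frac{f_b(t)}{f_c(t)}=Nq^{(N-1)/8}\frac{J(q^N)}{J(q)}=N\sum_{k\ge0}p_N(k)\,q^{k+(N-1)/8}.
\]
The response-time density of a labeler with drift $v$ is therefore
\[
\cosh(bv)e^{-v^2t/2}f_b(t)=f_c(t)\sum_{k\ge0}Np_N(k)\cosh(bv)e^{-u_k^2t/2}.
\]
Apply Lemma~\ref{lem:build} at boundary $c$ with $r=\tanh(bv)$. This is allowed because $cu_0>b|v|$. The resulting drift law is $\cK_N\delta_v$, and it reproduces the joint density of the labeler. Integrating over $v\sim F$ proves the first two claims.

We record a tail bound for later use. Since $J$ decreases on $(0,1)$, the second formula in \eqref{eq:f} gives $f_b/f_c\le e^{(c^2-b^2)/(2t)}$. Lemma~\ref{lem:tails}(b) yields
\begin{equation}\label{eq:kerneltail}
\Prob(|\wt V|\ge u\mid V=v)\le C\cosh(bv)\,e^{-(\sqrt N-\sqrt{N-1})bu}.
\end{equation}

\paragraph{Step 2: No other boundary is possible.}
Assume $\E e^{\varepsilon V^2}<\infty$, and let $(c,\wt F)$ be any twin. Extend $f_b$ and $f_c$ to $\re t>0$ by the first formula in \eqref{eq:f}. The identity $f_bm=f_c\wt m$ holds on this half-plane by analytic continuation.

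Put $\omega=2c^2/\pi$. For real $t>0$ we have $|f_c(t+i\omega)|=f_c(t)$, and positivity of $\wt F$ gives $|\wt m(t+i\omega)|\le\wt m(t)$. Hence
\[
\frac{|f_b(t+i\omega)|}{f_b(t)}\,|m(t+i\omega)|\le m(t).
\]
The function $m$ is holomorphic on $\re t>-2\varepsilon$ and is not identically zero. It can thus vanish only to finite order at $i\omega$. It follows that $\log(|f_b(t+i\omega)|/f_b(t))\le C\log(1/t)$ for small $t$.

On the other hand, with $r=e^{-\pi^2t/b^2}$ and $\vartheta=2\pi c^2/b^2$,
\[
\log\frac{|f_b(t+i\omega)|}{f_b(t)}=3\sum_{j\ge1}\sigma(j)r^j(1-\cos j\vartheta)\ge\frac{3r}{1-r}-\frac3{|1-re^{i\vartheta}|}.
\]
The right-hand side grows like $1/t$ unless $e^{i\vartheta}=1$. Therefore $c^2/b^2$ is a positive integer.

\paragraph{Step 3: The boundary determines the twin.}
Given $c$, the joint density determines the Laplace transforms of the images of $\cosh(cv)\wt F(dv)$ and $\sinh(cv)\wt F(dv)$ under $v\mapsto v^2/2$. These determine the even and odd parts of $\wt F$.\qed

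\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

\paragraph{Step 1: The inverse response time.}
Integrating \eqref{eq:basic} over $\lambda>0$ gives
\begin{equation}\label{eq:inverse}
\E_{b,v}[1/T]=\frac{v\coth(bv)}b\,\phi(b|v|),\qquad \phi(x):=\frac{\sinh x}x\int_x^\infty\frac{y\,dy}{\cosh y}.
\end{equation}
Here $\phi(0)=\gamma_\star$ and $\phi(\infty)=1$. We claim that $\phi\le\gamma_\star$. The function
$H(x):=\gamma_\star x/\sinh x-\int_x^\infty y\,dy/\cosh y$
vanishes at $0$ and at $\infty$, and
\[
-H'(x)\sinh^2x\cosh x=\sum_{k\ge1}\frac{2^{2k-1}}{(2k+1)!}\bigl[(2k+1)(\gamma_\star-1)-2\gamma_\star\bigr]x^{2k+1}.
\]
Since $5/3<\gamma_\star<3$, the first coefficient is negative and all the others are positive. Thus $H$ first increases and then decreases. Hence $H\ge0$, which proves the claim.

\paragraph{Step 2: The bounds.}
By Lemma~\ref{lem:weights} and \eqref{eq:inverse}, $\E|\wt V|\le\E w_c(T)\le c\,\E[1/T]<\infty$. Consequently $\wt\mu=\E[\Phi_c(V)]$, where
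\begin{equation}\label{eq:Phi}
\Phi_c(v):=\E_{b,v}[Zw_c(T)]=\sinh(bv)\int_0^\infty w_c(t)f_b(t)e^{-v^2t/2}\,dt.
\end{equation}
Lemma~\ref{lem:weights}, \eqref{eq:unbiased}, and \eqref{eq:inverse} give, for $v\ne0$,
\[
1\le\frac bc\cdot\frac{\Phi_c(v)}v\le\phi(b|v|)\le\gamma_\star.
\]
Integrating separately over positive and negative drifts proves the bounds.

\paragraph{Step 3: Sharpness.}
By monotone convergence, $(b/c)\Phi_c(v)\to v\,\phi(b|v|)$ as $c\to\infty$. Choose $v_1$ large and $v_2>0$ small, so that $\gamma\phi(bv_1)<\phi(bv_2)$. Let $F$ be supported on $\{v_1,-v_2\}$, with weights such that $\mu_+=\gamma\mu_-$. The mean of $\cK_NF$, divided by $\sqrt N$, tends to $\mu_-(\gamma\phi(bv_1)-\phi(bv_2))<0$.\qed

\subsection{Proof of Theorem~\ref{thm:threshold} and Corollary~\ref{cor:bounded}}\label{app:threshold}

The construction uses the following lemma. Its last step follows the principle behind P\'olya's theorem on positive polynomials.

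\begin{lemma}\label{lem:positive}
Let $\beta>0$, $a>\beta^2$, and $x=\pi^2/(8\beta^2)$. For all large integers $\ell$, the function $H_\ell(t):=t^{3/2-\ell}e^{a/(2t)}f_\beta(t)$ is the Laplace transform of a nonnegative function supported on $[x,\infty)$.
\end{lemma}
\begin{proof}
The function $\Lambda_\gamma(y,s):=\sum_{j\ge0}y^js^{j+\gamma-1}/(j!\,\Gamma(j+\gamma))$ has Laplace transform $t^{-\gamma}e^{y/t}$. For $y<0$, we have $\Lambda_5(y,s)=(s/y)^2\mathsf J_4(2\sqrt{|y|s})$, where the Bessel function satisfies $|\mathsf J_4|\le1$. Put $y_k=(a-(2k+1)^2\beta^2)/2$. Inverting the two series in \eqref{eq:f} term by term shows that $H_5$ is the transform of the continuous function
\begin{align*}
\rho(s)&=\sqrt{2/\pi}\,\beta\sum_{k\ge0}(-1)^k(2k+1)\Lambda_5(y_k,s)\\
&=\frac\pi{2\beta^2}\sum_{k\ge0}(-1)^k(2k+1)\Lambda_{7/2}\bigl(a/2,(s-(2k+1)^2x)_+\bigr).
\end{align*}
Both series converge absolutely after integration against $e^{-st}$. For the first, this follows from $\sum_{y_k<0}(2k+1)/y_k^2<\infty$.

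In the first series, the terms with $y_k<0$ sum to $O(s^2)$. The term $k=0$ grows faster than any power and dominates the finitely many others. Hence $\rho(s)\to+\infty$, and the negative part $\rho_-$ is integrable. The second series shows that $\rho=0$ on $[0,x]$ and $\rho>0$ on $(x,9x]$.

Division by $t$ corresponds to integration. It therefore suffices to show that, for all large $j$,
\[
\int_0^s(1-u/s)^j\rho(x+u)\,du\ge0\qquad\text{for every }s>0.
\]
Suppose this fails along sequences $j_i\to\infty$ and $s_i$. Then $s_i>8x$, and we may assume $j_i/s_i\to t\in[0,\infty]$.

If $t<\infty$, Fatou's lemma bounds the lower limit of the integrals from below by $\int_0^\infty e^{-tu}\rho(x+u)\,du$. This equals $e^{xt}H_5(t)>0$ when $t>0$, and $+\infty$ when $t=0$. If $t=\infty$, the integrals divided by $(1-x/s_i)^{j_i}$ are at least
\[
\int_0^x\rho(x+u)\,du-e^{-7xj_i/s_i}\int\rho_-,
\]
which is eventually positive. Each case gives a contradiction.
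\end{proof}

\paragraph{Step 1: Necessity.}
For twins, $\wt m=mf_b/f_c$. Since $m(0+)\ge1$, equation \eqref{eq:f} gives
\[
\liminf_{t\downarrow0}\wt m(t)e^{-(c^2-b^2)/(2t)}\ge b/c.
\]
If $\alpha=1$, then $\wt m$ is bounded, which is impossible. If $\alpha<1$, Lemma~\ref{lem:tails}(a) forces $c^2-b^2<(1-\alpha)^2c^2$. This is \eqref{eq:threshold}.

\paragraph{Step 2: A common density.}
Assume \eqref{eq:threshold}. Choose $\varepsilon>0$ with $\varepsilon<(1-\alpha)^2b^2$ and $c^2-b^2+\varepsilon<(1-\alpha)^2c^2$. Set
\[
g(t):=t^{3/2-\ell}e^{(c^2+\varepsilon)/(2t)}f_b(t)f_c(t).
\]
As $\varepsilon<b^2$, the function $(1+1/t)g(t)$ is integrable. By Lemma~\ref{lem:positive}, we can fix $\ell$ such that both $g/f_b$ and $g/f_c$ are Laplace transforms of nonnegative measures on $[\pi^2/(8c^2),\infty)$.

For $s\ge0$, let $g_s$ be the probability density proportional to $e^{-st}g(t)$. By Lemma~\ref{lem:build}, whenever $|r|\le\tanh(\pi b/(2c))$, the density $\frac12(1+rz)g_s(t)$ arises at both boundaries. The two populations satisfy
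\[
m(t)\le Ct^{-\ell}e^{\varepsilon/(2t)},\qquad \wt m(t)\le Ct^{-\ell}e^{(c^2-b^2+\varepsilon)/(2t)}.
\]
The factor $t^{-\ell}$ can be absorbed by slightly increasing $\varepsilon$. Lemma~\ref{lem:tails}(b) then gives both exponential moments.

\paragraph{Step 3: Opposite means.}
These twins have $(\mu,\wt\mu)=rU(s)$, where $U(s):=(\int w_bg_s,\int w_cg_s)$. If all $U(s)$ lay on one line through the origin, uniqueness of Laplace transforms would make $w_b$ and $w_c$ proportional. So there are $s_1,s_2$ with $U(s_1),U(s_2)$ linearly independent. Mixing the two pairs of twins equally gives the pair of means $\frac12(r_1U(s_1)+r_2U(s_2))$. As $r_1,r_2$ vary, this covers a neighborhood of the origin, including a point $(\mu,-\mu)$ with $\mu>0$.\qed

\paragraph{Proof of Corollary~\ref{cor:bounded}.}
Take $b=b_0$ and $c\in(b_0,b_1]$ satisfying \eqref{eq:threshold}, and take twins with means $\pm2\Delta$. Replace every drift outside $[-M,M]$ by $0$. For large $M$, the means keep their signs and have size at least $\Delta$. By Markov's inequality, the laws of one observation differ by at most $Ce^{-\alpha b_0M}$ in total variation. A test with both errors at most $1/3$ therefore needs $Cne^{-\alpha b_0M}\ge1/3$.

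If $b$ is known, the unbiased summand $Zw_b(T)$ has second moment at most $b^2\E[T^{-2}]$. By \eqref{eq:basic},
\[
\E_{b,v}[T^{-2}]=\int_0^\infty\lambda\,\E_{b,v}[e^{-\lambda T}]\,d\lambda\le\int_{|v|}^\infty x(x^2-v^2)e^{-b(x-|v|)}dx\le C(1+v^2).
\]
Chebyshev's inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Throughout, $W(s):=\Psi(\sqrt{2s})$. This function is nondecreasing and submultiplicative. In terms of the measure $\nu$ with $m=\cL\nu$, the moment constraint reads $\int W\,d\nu\le K$.

\subsubsection{The lower bound}

For $b_0\le b<c\le b_1$, write $\delta=c-b$ and $\xi=\frac{\pi^2}8(b^{-2}-c^{-2})$. By \eqref{eq:f},
\begin{equation}\label{eq:logratio}
\log\frac{f_b(t)}{f_c(t)}=2\log\frac cb-\xi t+D(t),\qquad D(t):=3\sum_{j\ge1}\sigma(j)\bigl(e^{-\pi^2jt/c^2}-e^{-\pi^2jt/b^2}\bigr).
\end{equation}

\begin{lemma}\label{lem:zeta}
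For every $L\ge2$ there is a signed measure $\kappa$ on $(0,L^2]$, of total variation at most $C\delta L^2$, such that $|\cL\kappa(t)-D(t)|\le Ce^{-L/2}$ for all $t\ge1/L$. Here $C$ depends only on $(b_0,b_1)$.
\end{lemma}
\begin{proof}
We use two classical facts about the Riemann zeta function \citep[Section 4.12 and Theorem 7.2]{titchmarsh1986}. For $x=\pm1/4$ and $X\ge1$,
\begin{equation}\label{eq:zeta}
|\zeta(x+i\tau)|\le C(1+|\tau|)^{1/2-x}|\zeta(1-x+i\tau)|,\qquad\int_{-X}^X|\zeta(\tfrac34+i\tau)|^2d\tau\le CX.
\end{equation}

\emph{Definition.} Since $\sum_j\sigma(j)j^{-z}=\zeta(z)\zeta(z+1)$, Mellin inversion gives
\[
D(t)=\frac1{2\pi i}\int_{\re z=2}\Gamma(z)Q(z)t^{-z}dz,\qquad Q(z):=3\pi^{-2z}(c^{2z}-b^{2z})\zeta(z)\zeta(z+1).
\]
Define the entire cutoff $\Omega(z):=\pi^{-1/2}\int_{-L}^Le^{(z-iy)^2}dy$. The same integral over all of $\R$ equals one. Hence, for $z=x+i\tau$ with $-1/4\le x\le2$,
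\[
|\Omega(z)|\le Ce^{-(|\tau|-L)_+^2},\qquad|1-\Omega(z)|\le Ce^{-(L-|\tau|)_+^2}.
\]
Let $\kappa$ be the restriction of $k(s)\,ds/s$ to $(0,L^2]$, where
\[
k(s):=\frac1{2\pi i}\int_{\re z=2}Q(z)\Omega(z)s^zdz.
\]
The function $k$ is real by conjugate symmetry. Since $Q$ is bounded on this line, $|k(s)|\le CLs^2$.

\emph{Accuracy.} The Laplace transform of the unrestricted measure is the integral for $D$ with the extra factor $\Omega(z)$. Since $|\Gamma(2+i\tau)|\le Ce^{-|\tau|}$, it differs from $D(t)$ by at most $Ct^{-2}e^{-L}$. For $t\ge1/L$, restriction adds an error of at most $CL\int_{L^2}^\infty se^{-s/L}ds\le CL^4e^{-L}$. The total is at most $Ce^{-L/2}$.

\emph{Total variation.} The only pole of $Q$ is at $z=1$, with residue $(c^2-b^2)/2$. At $z=0$, the pole of $\zeta(z+1)$ is canceled by the zero of $c^{2z}-b^{2z}$. As $Q$ grows polynomially in vertical strips, we may move the contour and obtain
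\[
k(s)=\tfrac12(c^2-b^2)\Omega(1)s+k_1(s).
\]
Here $k_1$ is the same integral taken along either of the lines $\re z=\pm1/4$. The first term contributes at most $C\delta L^2$ to the total variation.

On both lines, $|c^{2z}-b^{2z}|\le C\delta|z|$. Since $\zeta$ is bounded on $\re z=5/4$, the first fact in \eqref{eq:zeta} gives $|Q(x+i\tau)|\le C\delta(1+|\tau|)^{3/2-x}|\zeta(\frac34+i\tau)|$. By Plancherel's theorem and the second fact,
\[
\int_0^\infty k_1(s)^2s^{-2x}\frac{ds}s=\frac1{2\pi}\int_\R|(Q\Omega)(x+i\tau)|^2d\tau\le C\delta^2L^{4-2x},\qquad x=\pm\tfrac14.
\]
Apply Cauchy--Schwarz with $x=1/4$ on $(0,L]$ and with $x=-1/4$ on $[L,\infty)$. This gives
\[
\int_0^\infty|k_1(s)|\frac{ds}s\le C\delta\bigl(L^{7/4}L^{1/4}+L^{9/4}L^{-1/4}\bigr)\le C\delta L^2.\qedhere
\]
\end{proof}

\paragraph{Step 1: Two populations in the class.}
Let $a=\min(1/2,b_0^2/4)$ and $L=(2/a)\log n$. For small constants $\eta,s_0>0$, take
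\[
b=b_0,\qquad c=b+\delta,\qquad\delta=\frac\eta{L^2W(L^2)}.
\]
Let $\kappa=\kappa_+-\kappa_-$ be the Jordan decomposition of the measure in Lemma~\ref{lem:zeta}. Write $\exp^*(\rho):=\sum_{j\ge0}\rho^{*j}/j!$ for the convolution exponential. Define
\[
\nu:=\delta_{s_0}*\exp^*(\kappa_-),\qquad\wt\nu:=(c/b)^2\,\delta_{s_0+\xi}*\exp^*(\kappa_+),
\]
where $\delta_s$ is the point mass at $s$. Let $g$ and $\wt g$ be the probability densities proportional to $f_b\cL\nu$ and $f_c\cL\wt\nu$.

Submultiplicativity gives $\int W\,d\exp^*(\kappa_\pm)\le\exp(\int W\,d\kappa_\pm)\le e^{C\eta}$. The terms $j=0$ show that the two normalizing constants are at least $1/\cosh(b\sqrt{2s_0})$ and $(c/b)^2/\cosh(c\sqrt{2(s_0+\xi)})$. After normalization, both moments are therefore at most
\[
e^{C\eta}\,W(s_0+\xi)\cosh\bigl(b_1\sqrt{2(s_0+\xi)}\bigr).
\]
Since $\xi\le C\eta$, we can fix $\eta$ and $s_0$ so that this is at most $K$ and $c\le b_1$.

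Put $r=\tanh(b\sqrt{2s_0})$. Lemma~\ref{lem:build} yields two populations in $\cP(\Psi,K)$, with boundaries $b$ and $c$ and joint densities
\[
\tfrac12\bigl(1+(1-1/n)rz\bigr)g(t)\qquad\text{and}\qquad\tfrac12(1+rz)\wt g(t).
\]

\paragraph{Step 2: The samples are close.}
By \eqref{eq:logratio}, $f_c\cL\wt\nu/(f_b\cL\nu)=e^{\cL\kappa-D}$. This is $1+O(e^{-L/2})$ on $t\ge1/L$. Both Laplace transforms are bounded, and $\int_0^{1/L}(1+1/t)(f_b+f_c)\,dt\le Ce^{-b_0^2L/4}$ by \eqref{eq:f}. The normalizing constants are bounded below, and differ by $O(e^{-aL})$. Hence
\begin{equation}\label{eq:close}
\int_0^\infty(1+1/t)\,|g-\wt g|\,dt\le Ce^{-aL}=Cn^{-2}.
\end{equation}
The total variation distance for one observation is at most $1/(2n)+Cn^{-2}$. For $n$ observations it is at most $3/4$, once $n$ is large.

\paragraph{Step 3: The targets are separated.}
Lemma~\ref{lem:weights} gives $(c/b)w_b\le w_c\le c/t$, and \eqref{eq:unbiased} gives $\int w_bg\ge1/b$. By \eqref{eq:close},
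\[
\wt\mu-\mu=r\int w_c\wt g-r\Bigl(1-\frac1n\Bigr)\int w_bg\ \ge\ \frac rb\Bigl(\frac\delta b+\frac1n\Bigr)-Cn^{-2}\ \ge\ \frac{r\delta}{b^2}
\]
for large $n$. By Le Cam's two-point inequality, the worst-case absolute error is at least half the separation times one minus the total variation distance. Both risks are thus at least $C^{-1}\delta$. This proves the lower bound with $A_0=2\sqrt2/a$.\qed

\subsubsection{The upper bound}

\begin{lemma}\label{lem:modulus}
There is $a_1>0$, depending only on $(b_0,b_1)$, such that the following holds for all large $\ell$. If two populations in $\cP(\Psi,K)$, with boundaries $b\le c$, have response-time distribution functions within $e^{-\ell}$ in supremum norm, then
\[
c-b\le\frac C{\ell^2\Psi(a_1\ell)}+Ce^{-a_1\ell}.
\]
\end{lemma}
\begin{proof}
Put $y=(c^2-b^2)/2$ and $t_0=4b_1^2/\ell$, and define
\[
E(t):=m(t)-(c/b)e^{-y/t}\wt m(t).
\]
This function is holomorphic and bounded by $C$ on $\re t>0$. Choose $s_*$ with $\cosh(b_0\sqrt{2s_*})=2K$. By Markov's inequality, $\nu([0,s_*])\ge\Prob(V^2/2\le s_*)\ge1/2$.

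\emph{Smallness on a disc.} Since $m\le K$ and $|m'(t)|\le K/t$, all response-time densities in the class have uniformly bounded derivatives. Landau's inequality $\|u'\|_\infty^2\le4\|u\|_\infty\|u''\|_\infty$ shows that the two densities differ by at most $Ce^{-\ell/2}$. By \eqref{eq:f}, their difference is
\[
\sqrt{2/\pi}\,b\,t^{-3/2}e^{-b^2/(2t)}\bigl[E(t)+O(e^{-4b_0^2/t})\bigr].
\]
On the interval $[t_0/2,2t_0]$, this gives $|E|\le Ce^{-\ell/4}+Ce^{-b_0^2\ell/(2b_1^2)}$.

Consider the right half-plane slit along this interval. By scale invariance, the harmonic measure of the slit is at least an absolute positive constant on the disc $|t-t_0|\le t_0/2$. The maximum principle for $\log|E|$ (the two-constants theorem) gives $|E|\le Ce^{-a\ell}$ on the disc, for some $a=a(b_0,b_1)>0$.

For large $\ell$ we have $m(t_0)\ge1/3$, while $\wt m(t_0)\le K$. Smallness of $E(t_0)$ therefore forces $y/t_0\le C$. Multiplying $E$ by $e^{y/t}$ gives
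\begin{equation}\label{eq:disc}
\bigl|e^{y/t}m(t)-(c/b)\wt m(t)\bigr|\le Ce^{-a\ell}\qquad\text{for }|t-t_0|\le t_0/2.
\end{equation}

\emph{Inversion.} Let $k=\lfloor a\ell/3\rfloor$. We use a block of the Post--Widder inversion formula \citep{widder1941}:
\[
\mathcal I[u]:=\sum_{j=k}^{2k-1}\frac{(-t_0)^j}{j!}u^{(j)}(t_0).
\]
Then $\mathcal I[\cL\rho]=\int\Pi\,d\rho$, where $\Pi(s):=\Prob(k\le\mathrm{Poisson}(st_0)<2k)$. By \eqref{eq:disc} and Cauchy's estimates,
\[
\bigl|\mathcal I[e^{y/t}m]-(c/b)\,\mathcal I[\wt m]\bigr|\le C4^ke^{-a\ell}\le Ce^{-a\ell/2}.
\]

The function $e^{y/t}$ is the Laplace transform of a measure that dominates $y\,ds$. So $e^{y/t}m$ is the transform of a nonnegative measure that dominates $(y/2)\,ds$ on $[s_*,\infty)$. Since $\int_0^\infty\Pi(s)\,ds=k/t_0$,
\[
\mathcal I[e^{y/t}m]\ge\frac y2\Bigl(\frac k{t_0}-s_*\Bigr)\ge C^{-1}y\ell^2.
\]
For $s\le k/(2t_0)$, Chernoff's bound gives $\Pi(s)\le e^{-k/6}$. For larger $s$, we have $\Pi(s)\le1\le W(s)/\Psi(\sqrt{k/t_0})$. Hence
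\[
\mathcal I[\wt m]\le Ke^{-k/6}+K/\Psi(\sqrt{k/t_0}).
\]
Both $k$ and $\sqrt{k/t_0}$ are at least a multiple of $\ell$ that depends only on $(b_0,b_1)$. Combining the last three displays with $y\ge b_0(c-b)$ proves the lemma.
\end{proof}

\paragraph{The estimators.}
Choose $(\widehat b,\widehat F)\in\cP(\Psi,K)$ whose response-time distribution function minimizes the supremum distance to the empirical one, up to an additive $n^{-1/4}$. The choice is measurable if we take the first suitable member of a countable dense subfamily.

By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2e^{-2\sqrt n}$ the fitted and true distribution functions are within $3n^{-1/4}$. For large $n$ this is at most $n^{-1/5}$. Lemma~\ref{lem:modulus} with $\ell=(\log n)/5$, together with $|\widehat b-b|\le b_1$, gives the claimed upper bound for $(\E|\widehat b-b|^2)^{1/2}$.

For the average drift, use the plug-in estimator $\widehat\mu=n^{-1}\sum_iZ_iw_{\widehat b}(T_i)$. Uniformly over the class, $\E[T^{-2}]\le K\int t^{-2}f_b(t)\,dt\le C$. By \eqref{eq:unbiased}, Lemma~\ref{lem:weights}, and Cauchy--Schwarz,
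\[
\E|\widehat\mu-\mu|\le Cn^{-1/2}+C\,\E\Bigl[|\widehat b-b|\,\frac1n\sum_{i=1}^nT_i^{-1}\Bigr]\le Cn^{-1/2}+C\bigl(\E|\widehat b-b|^2\bigr)^{1/2}.
\]
This proves the upper bound with $a_0=\min(a_1/5,1/2)$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\paragraph{Part (i).}
By \eqref{eq:f}, the response-time density $g=f_bm$ of any population satisfies
\begin{equation}\label{eq:slow}
\lim_{t\to\infty}-\frac{\log g(t)}t=\frac{\pi^2}{8b^2}+\frac12\operatorname{ess\,inf}V^2.
\end{equation}
Let $\gamma_j$ and $\gamma_k$ be these limits at $\psi_j=\lambda\psi_k$ and $\psi_k$. Then $\pi^2/(8b^2)=(\gamma_j-\lambda^2\gamma_k)/(1-\lambda^2)$, so $b$ is identified. Equation \eqref{eq:unbiased} identifies every $\psi_i^\top\theta^\star$, and the contexts span $\R^d$.

\paragraph{Setup for part (ii).}
Now all contexts are nonzero, and parallel contexts agree up to sign. Twins at $\psi$ are twins at $-\psi$, so we may assume that no two contexts are parallel. We can then choose vectors $e_k$ with $\psi_k^\top e_k=0$ and $\psi_j^\top e_k\ne0$ for all $j\ne k$.

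By Brownian scaling, take $b=1$. Write $\cK=\cK_2$, and let $\Pi_jA$ denote the image of a measure $A$ under $\theta\mapsto\psi_j^\top\theta$. By Theorem~\ref{thm:twins}, it suffices to arrange $\cK\Pi_jG=\Pi_j\wt G$ for all $j$. The kernel $\cK$ preserves mass and commutes with reflection. For signed measures on $\R$ or $\R^d$, define
\[
\|A\|_R:=\int(1+\|x\|^2/R^2)\,|A|(dx).
\]

\begin{lemma}\label{lem:llt}
Let $\varphi$ be an even, continuous, compactly supported probability density on $\R$, and let $\varphi_R(u)=\varphi(u/R)/R$. Then $\|\cK\varphi_{R/\sqrt2}-\varphi_R\|_R\to0$ as $R\to\infty$.
\end{lemma}
\begin{proof}
The numbers $p_2(k)$ are the coefficients of $\prod_{j\ge1}(1+q^j)^3$. We use their classical asymptotic $p_2(k)\sim e^{\pi\sqrt k}/(8k^{3/4})$, a case of the Tauberian theorem of \citet{ingham1941}.

For $u>0$, put $y_k=\pi\sqrt{k+1/8}$ and $v_k=\sqrt{u^2-y_k^2}$. By \eqref{eq:kernel}, the measure $\cK\varphi_{R/\sqrt2}$ has an even density whose value at $u$ is
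\[
\sum_{k:\,y_k<u}\varphi_{R/\sqrt2}(v_k)\,\frac u{v_k}\,\frac{2p_2(k)\cosh v_k}{\cosh(\sqrt2u)}.
\]
Fix $x>0$ with $\varphi(x)>0$, and let $u=Rx$. Keep the terms with $y_k=u/\sqrt2+z_k\sqrt u$ and $|z_k|\le z_*$, for a fixed $z_*$. Uniformly over these terms,
\[
v_k\sim u/\sqrt2,\qquad y_k+v_k-\sqrt2u=-\sqrt2z_k^2+o(1),\qquad z_{k+1}-z_k\sim\frac{\pi^2}{\sqrt2\,u^{3/2}}.
\]
The $k$-th term is therefore
\[
(1+o(1))\,\frac{\varphi(x)}R\,\frac{2^{1/4}}{\sqrt\pi}\,e^{-\sqrt2z_k^2}\,(z_{k+1}-z_k).
\]
These terms form a Riemann sum for a Gaussian density. Letting $R\to\infty$ and then $z_*\to\infty$ shows that the density of $\wt V/R$ has lower limit at least $\varphi$ almost everywhere. Both are probability densities, so Scheff\'e's argument gives convergence in $L^1$. Finally, $|V|\le CR$, so \eqref{eq:kerneltail} makes $(\wt V/R)^2$ uniformly integrable for $R\ge1$. This gives convergence in the weighted norm.
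\end{proof}

A \emph{residual with moment $\bar\theta$} is a tuple $(\rho_1,\dots,\rho_I)$ of nonnegative measures on $\R$, with equal masses and finite second moments, such that $\int v\,\rho_j(dv)=\psi_j^\top\bar\theta$ for all $j$. It records the drift mass that $\wt G$ has yet to match. The next lemma uses the even--odd construction familiar from tomography \citep[cf.][]{renyi1952}.

\begin{lemma}\label{lem:step}
There are constants $C_1,\eta_0>0$ and a function $\omega(R)\ge0$ tending to zero, depending only on the design, with the following property. Let $(\rho_j)$ be a residual with moment $\bar\theta$ and $\max_j\|\rho_j\|_r\le\beta$, where $\beta>0$. Suppose that $R\ge r$ and
\[
\eta:=\frac{\|\bar\theta\|}{\beta R}+\frac{r^2}{R^2}+\omega(R)\le\eta_0.
\]
Then there are nonnegative measures $A$ and $\wt A$ on $\R^d$ such that $A$ is symmetric, $\int\theta\,d\wt A=\bar\theta$, and $\|A\|_R+\|\wt A\|_R\le C_1\beta$. Moreover,
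\[
\rho_j^{\mathrm{new}}:=\rho_j+\cK\Pi_jA-\Pi_j\wt A
\]
defines a residual with moment $0$ and $\max_j\|\rho_j^{\mathrm{new}}\|_R\le C_1\beta\eta$.
\end{lemma}
\begin{proof}
\emph{Approximate matching.} Let $a\le\beta$ be the common mass, and let $X_j\sim\rho_j/a$. If $a=0$, omit all terms carrying the factor $a$. Note that $a\E X_j^2\le\beta r^2$ and $a|\E X_j|\le C\|\bar\theta\|$.

Take $U_1,\dots,U_I$ in $\R$ and $Y_*$ in $\R^d$, with fixed even, smooth, compactly supported densities. Let all these variables and the $X_j$ be independent. For $S\subseteq\{1,\dots,I\}$, put $Y_S=\sum_{k\in S}U_ke_k$. Define
\begin{align*}
A&:=\beta\law(RY_*/\sqrt2)+a\sum_{|S|\ge2\text{ even}}\law(RY_S/\sqrt2),\\
B&:=\beta\law(RY_*)+a\sum_{|S|\ge3\text{ odd}}\law(RY_S)+a\sum_{k=1}^I\law\Bigl(RY_{\{k\}}+X_k\frac{\psi_k}{\|\psi_k\|^2}\Bigr).
\end{align*}
Both have $\|\cdot\|_R$-norm at most $C\beta$, and $\|\int\theta\,dB\|\le C\|\bar\theta\|$. We claim that
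\begin{equation}\label{eq:mismatch}
\Delta_j:=\rho_j+\cK\Pi_jA-\Pi_jB\qquad\text{satisfies}\qquad\|\Delta_j\|_R\le C\beta\eta.
\end{equation}

The term $k=j$ of $B$ projects exactly to $\rho_j$. The map $S\mapsto S\triangle\{j\}$ is a bijection from the nonempty even sets to the odd sets other than $\{j\}$, and it preserves $\psi_j^\top Y_S$. These projections, and that of $Y_*$, have even, smooth, compactly supported densities. Let $\omega(R)$ be the largest error in Lemma~\ref{lem:llt} over these finitely many densities. If the shifts by $X_k$ for $k\ne j$ were absent, we would have $\|\Delta_j\|_R\le C\beta\omega(R)$.

To account for the shifts, note that a smooth compactly supported $\varphi$ satisfies
\[
\int(1+x^2)\,|\varphi(x-z)-\varphi(x)+z\varphi'(x)|\,dx\le Cz^2\qquad\text{for all }z\in\R.
\]
This follows from Taylor's theorem for $|z|\le1$, and from the triangle inequality otherwise. Averaging over the shift shows that $X_k$ adds an error of at most $Ca(|\E X_k|/R+\E X_k^2/R^2)\le C\beta\eta$. This proves \eqref{eq:mismatch}.

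\emph{Nonnegativity.} The negative part $\Delta_j^-$ is dominated by $\Pi_jB$. Set
\[
\chi(\theta):=\prod_{j=1}^I\Bigl(1-\frac{d\Delta_j^-}{d\Pi_jB}(\psi_j^\top\theta)\Bigr)\in[0,1].
\]
Then $\Pi_j(\chi B)\le\Pi_jB-\Delta_j^-\le\rho_j+\cK\Pi_jA$ for every $j$. By \eqref{eq:mismatch}, the removed measure $(1-\chi)B$ has mass at most $C\beta\eta$. The variables $Y$ are bounded and $a\E X_k^2/R^2\le\beta\eta$, so also $\|(1-\chi)B\|_R\le C\beta\eta$. In particular, $\|\int\theta\chi\,dB\|\le C\beta\eta R$.

\emph{The first moment.} Let $H:=\int\theta\theta^\top\|\theta\|^{-1}\chi\,dB$. The $Y_*$ term of $B$ contributes at least $C^{-1}\beta R$ to each eigenvalue before trimming, and trimming removes at most $C\beta\eta R$. For small $\eta_0$, we thus have $\|H^{-1}\|\le C/(\beta R)$. For $\lambda\in[0,1]$, the vector
\[
z:=H^{-1}\Bigl(\bar\theta-(1-\lambda)\int\theta\chi\,dB\Bigr)
\]
satisfies $\|z\|\le C_2\eta$, with $C_2$ independent of $\lambda$. Take $\lambda=C_2\eta$, which is at most $1/2$ for small $\eta_0$. Define
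\[
\wt A:=\bigl(1-\lambda+z^\top\theta/\|\theta\|\bigr)\chi B,
\]
with $\theta/\|\theta\|$ read as $0$ at the origin. Then $0\le\wt A\le\chi B$, $\int\theta\,d\wt A=\bar\theta$, and $\|B-\wt A\|_R\le C\beta\eta$.

It follows that $\rho_j^{\mathrm{new}}=\Delta_j+\Pi_j(B-\wt A)$ is nonnegative and has norm at most $C\beta\eta$. Its mass does not depend on $j$. Its first moment is zero, because $\cK\Pi_jA$ is symmetric.
\end{proof}

\paragraph{Step 1: Prescribing both means.}
The mean of $\cK\delta_v$ is the function $\Phi=\Phi_{\sqrt2}$ in \eqref{eq:Phi}. It is smooth and odd, and $|\Phi(v)|\le C|v|$. If $\Phi$ were a polynomial, it would be linear. Uniqueness of Laplace transforms would then make $w_{\sqrt2}$ proportional to $w_1$, contrary to Lemma~\ref{lem:weights}.

We claim that the $d$ coordinate functions of $\theta$ and the $I$ functions $\Phi(\psi_j^\top\theta)$ are linearly independent. Apply $\partial_{\psi_j}^2\prod_{k\ne j}\partial_{e_k}$ to a linear relation among them. Only the $j$-th ridge function survives, and it becomes a nonzero multiple of $\Phi^{(I+1)}(\psi_j^\top\theta)$. Its coefficient must therefore vanish. This holds for every $j$, so the relation is trivial.

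The vectors of values of these functions thus span $\R^{d+I}$. Since the functions are odd, every vector is a nonnegative combination of finitely many such values. Hence there is a finitely supported nonnegative measure $G_0$ with
\[
\int\theta\,dG_0=\theta_0,\qquad\int\Phi(\psi_j^\top\theta)\,dG_0=\psi_j^\top\theta_1\quad\text{for all }j.
\]
By \eqref{eq:kerneltail}, the measures $\rho_j:=\cK\Pi_jG_0$ form a residual with moment $\theta_1$.

\paragraph{Step 2: Iteration.}
Choose $\Lambda>1$ with $2\Lambda^{-2}\le\eta_0$ and $2C_1\Lambda^{q-2}<1$. Apply Lemma~\ref{lem:step} to this residual with $r=1$ and $R=R_0$. Take $R_0\ge1$ so large that $\eta\le\eta_0$ and $\omega(R)\le\Lambda^{-2}$ for all $R\ge R_0$. This produces measures $A^{(0)},\wt A^{(0)}$ and a residual with moment $0$.

For $i\ge1$, apply the lemma to the current residual with $r=\Lambda^{i-1}R_0$ and $R=\Lambda^iR_0$. Now $\eta\le2\Lambda^{-2}$. We may therefore take $\beta$ to decrease by the factor $2C_1\Lambda^{-2}$ at each stage. The resulting measures satisfy
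\[
\int(1+\|\theta\|^q)\,d\bigl(A^{(i)}+\wt A^{(i)}\bigr)\le C\,(2C_1\Lambda^{q-2})^i.
\]
Consequently,
\[
G:=G_0+\sum_{i\ge0}A^{(i)}\qquad\text{and}\qquad\wt G:=\sum_{i\ge0}\wt A^{(i)}
\]
are finite measures with finite $q$-th moments. The residuals tend to zero in total variation, so $\cK\Pi_jG=\Pi_j\wt G$ for every $j$. In particular, $G$ and $\wt G$ have the same positive mass, say $1/\varepsilon$.

Every $A^{(i)}$ is symmetric, so $\int\theta\,dG=\theta_0$. Only $\wt A^{(0)}$ contributes to the first moment of $\wt G$, so $\int\theta\,d\wt G=\theta_1$. The probability measures $\varepsilon G$ and $\varepsilon\wt G$ are the required twins.\qed

\end{document}
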